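# Optimal Round Complexity of Decentralized Optimization for General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds in decentralized optimization are proved one function class at a time. The usual proof takes an explicit chain-like function and divides its links between two distant groups of nodes. Yuan et al. [1] did this for smooth non-convex and Polyak-Łojasiewicz (PL) objectives with general weight matrices. It has not been known whether a single law lies behind such results.

We prove such a law. Fix any class of smooth global objectives, any dimension, and any notion of solution. Up to logarithmic factors in the round count, the local smoothness and the oracle precision, the optimal number of rounds of a deterministic decentralized algorithm is
$$\min\{Q+\chi K\},\qquad \chi=\min\{n,(1-\beta)^{-1/2}\}.$$
The minimum is over *centralized* algorithms that make $Q$ queries in $K$ parallel batches, $n$ is the network size, and $\beta$ is the connectivity measure. The lower bound is a black-box reduction that splits an unknown smooth function among the nodes while the algorithm is running. For dimension-free classes, we extend the communication lower bound to randomized algorithms. We also show that the unrestricted randomized statement is false. As an application, bounded gradient dissimilarity does not reduce the network cost of non-convex or PL optimization until it falls to the level of the target accuracy.

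## 1 Introduction

**1.1 Motivation.** In decentralized optimization, $n$ nodes minimize the average $f$ of their private losses $f_i$ by exchanging messages with neighbors. Two things limit their speed: the difficulty of $f$ and the delay in the network. This paper determines how the two combine.

**Prior understanding of theoretical limits.** Let $W$ be the weight matrix and $\beta=\|W-\frac1n\mathbf 1\mathbf 1^T\|$. The factor $(1-\beta)^{-1/2}$ is necessary for strongly convex objectives [3] and for smooth non-convex objectives [4]. Yuan et al. [1] used ring-lattice graphs to obtain it for every fixed $n$ and every $\beta\le\cos(\pi/n)$. They also analyzed one algorithm, MG-DSGD, on both the non-convex class and the PL class.

Their PL bounds left a gap between $\sqrt{L/\mu}$ and $L/\mu$. That gap was already present on a single machine, where it was closed in [6]. Bai et al. [5] then divided the new hard function among the nodes and closed the decentralized gap. Recent results such as [7, 8] likewise treat one setting each. This pattern suggests the following question:

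*Is the complexity of decentralized optimization determined by centralized oracle complexity for every function class, and if so, by what formula?*

The obvious guess is $(1-\beta)^{-1/2}$ times the number of centralized queries. This guess is false. A quadratic on $\mathbb R^d$ is determined by $d+1$ simultaneous queries, and their answers can travel through the network together. A correct formula must distinguish the number of queries from the number of sequential batches.

**Challenges.** The standard argument, which goes back to [2], needs a known hard function that is a sum of links. A general reduction must instead split a function that it sees only through an oracle. It must answer long adaptive sequences of local queries without consulting that oracle. It can afford only about one centralized query for every $n$ local queries. Finally, all answers must fit smooth local losses with average $f$. Repairing the losses after each exchange can add $O(L)$ to their smoothness constant every time, which destroys the bound.

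**1.2 Main results.** We decompose $f$ by length scale. At each place and scale, the detail of $f$ is assigned to the nodes that arrive there last. Smoothness losses then accumulate over logarithmically many scales, however many rounds there are. Our contributions are as follows.

- We convert every deterministic decentralized algorithm into a centralized parallel one (Theorem 2). On a worst-case network, $T$ rounds and $N$ local queries become $O(1+T/\chi)$ batches and $\tilde O(1+N/n)$ queries. There is no span or zero-respecting assumption and no condition on the dimension.
- A pipelined partial-averaging scheme gives the converse. Together they determine the optimal round complexity for every smooth class, every $n\ge2$ and every $\beta\in[0,1)$ (Theorem 5).
- For dimension-free classes, every centralized chain lower bound transfers to randomized decentralized algorithms (Theorem 3). A counterexample shows that Theorem 2 itself cannot be randomized (Proposition 1).
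- We show that the network terms of MG-DSGD are optimal, up to logarithms, under the bounded-dissimilarity assumption used to analyze it (Corollary 1).

**Table 1.** Round complexity without the noise term. Logarithmic factors and an additive $\chi$ are omitted. Here $\kappa=L/\mu$, $\Delta$ is the initial gap, and $\epsilon$ is the target for $\|\nabla f\|^2$. LB and UB stand for lower and upper bound. On their own classes, the earlier bounds avoid our logarithmic losses.

| | Reference | Global objective | Algorithms | Rounds |
|---|---|---|---|---|
| LB | [3] | strongly convex | linear span | $\sqrt{\kappa/(1-\beta)}$ |
| LB | [1, 4] | smooth non-convex | zero-respecting | $L\Delta/(\epsilon\sqrt{1-\beta})$ |
| LB | [1] | PL | zero-respecting | $\sqrt{\kappa/(1-\beta)}$ |
| LB | [5] | PL | linear span | $\kappa/\sqrt{1-\beta}$ |
| LB | **Theorem 5** | **any smooth class** | deterministic | $\min\{Q+\chi K\}$ |
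| LB | **Theorem 3** | **any dimension-free class** | randomized | $\chi\times$ chain length |
| UB | **Theorem 4** | **any class** | partial averaging | $\min\{Q+\chi K\}$ |

**1.3 Other related works.**

**Parallel and finite-sum complexity.** The number of sequential batches has been studied for particular classes in [9, 10, 11]. Graph oracle models are treated in [12]. The closest antecedent of our query count is the deterministic finite-sum bound of Woodworth and Srebro [13]. Their resisting oracle withholds a link of a specific convex chain until half of the components have been queried. We apply this idea to an arbitrary function, at every location and scale.

**Simulation and extension theorems.** The form of our result is inspired by query-to-communication lifting [14], although that work concerns discrete inputs and counts bits. Multiscale partitions of unity come from extension theory [15, 16]. We need a version that is built online. The random rotation in Theorem 3 is standard [13, 17].

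## 2 Problem setup

We consider $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$ with $n\ge2$. Queries and outputs lie in $\mathcal B=\{x:\|x\|\le R\}$. We write $B(x,r)$ for an open ball and $c,C$ for positive absolute constants.

- **Function class.** A *problem* is an arbitrary set $\mathcal F$ of $L$-smooth functions, together with a solution set $S(f)\subseteq\mathcal B$ for each $f\in\mathcal F$. A *$\Lambda$-instance* is a tuple of $\Lambda L$-smooth functions $f_i$ whose average lies in $\mathcal F$. Structure such as convexity or the PL condition is thus imposed only on the average. The *dissimilarity* of an instance is $\sup_{i,x}\|\nabla f_i(x)-\nabla f(x)\|$.

- **Oracle class.** A *$\delta$-oracle* for $h$ is a fixed measurable map that returns $h(x)$ within $\delta^2/L$ and $\nabla h(x)$ within $\delta$. A *stochastic oracle* returns an unbiased gradient with variance at most $\sigma^2$. An algorithm must work for all oracles of the stated kind.

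- **Weight matrix class.** $\mathcal W_{n,\beta}$ consists of the symmetric, nonnegative, doubly stochastic matrices with $\|W-\frac1n\mathbf 1\mathbf 1^T\|=\beta<1$. Nodes $i,j$ are neighbors if $w_{ij}>0$, and $D$ is the diameter of this graph. We call $W$ *$(m,s)$-separated* if there are disjoint sets $E_0,E_1$ of $m$ nodes each at distance at least $s$, where $s\ge1$ is an integer.

- **Algorithm class.** In each of $T\ge1$ rounds, every node makes adaptive queries to its own oracle and then sends arbitrary messages to its neighbors. At most $N$ queries are made in total. The nodes know $W$, and the output may depend on all their histories. An algorithm is *standard* if each round has at most one query per node and one partial averaging $z_i=\sum_jw_{ij}y_j$ of vectors in $\mathbb R^{d+1}$.

- **Centralized algorithms.** These query an oracle for $f$ in batches. Each batch depends only on answers to earlier batches. The *depth* $K$ and the *work* $Q$ are the worst-case numbers of batches and queries.

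The next lemma shows that lower bounds for $\delta$-oracles apply in the stochastic model of [1].

**Lemma 1.** *Suppose an algorithm with $N$ queries solves an instance with probability at least $2/3$ under stochastic oracles. If $\delta\le\sigma/\sqrt{3N}$, it does so with probability at least $1/3$ under $\delta$-oracles. If it has no randomness of its own, it does so with certainty.*

We need two facts about networks.

**Lemma 2.** *Every $W\in\mathcal W_{n,\beta}$ has $D\le C\chi\ln(2n)$. Some $W\in\mathcal W_{n,\beta}$ is $(\lceil n/4\rceil,s)$-separated with $s\ge c\chi$.*

Both lemmas are proved in Appendix A.

## 3 Online splitting of a smooth function

This section constructs the local losses. The proofs are in Appendix B. For a function $h$ with locally Lipschitz gradient, define almost everywhere
$$[h]_\rho(z)=|h(z)|+\rho\|\nabla h(z)\|+\tfrac{\rho^2}{2}\|\nabla^2h(z)\|.$$
Fix an integer $p\ge3$.

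**Definition 1 (Online cover).** The *cover of radius $r$* of a list $X_1,\dots,X_M$ of nonempty closed convex sets is the sequence $v_0=0$,
$$v_k=1-(1-a_1-\dots-a_k)_+^4,\qquad a_k(z)=\Big(\frac{4-\operatorname{dist}(z,X_k)^2/r^2}{3}\Big)_+^p .$$

The function $v_k$ depends only on the first $k$ sets, and $0\le v_{k-1}\le v_k\le1$. If $\operatorname{dist}(z,X_k)\le r$, then $v_l(z)=1$ for all $l\ge k$. If $\operatorname{dist}(z,X_k)\ge2r$, then $v_k(z)=v_{k-1}(z)$.

**Lemma 3.** *If $M\le e^p$, then $\sum_k[v_k-v_{k-1}]_{r/p}\le C$ almost everywhere, in every dimension.*

Now fix an $L$-smooth $f$, disjoint groups $E_0,E_1$ of $m$ nodes each, and scales $r_j=2^{-j}r_0$ for $0\le j\le J$, where $J\ge1$. Put $E=E_0\cup E_1$. The construction takes two kinds of lists as input.

**Anchors.** For each $j$ we are given at most $e^p$ pairs $(X_{j,k},A_{j,k})$. Here $X_{j,k}$ is a nonempty closed convex set, and $A_{j,k}$ is an $L$-smooth function satisfying
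$$|A_{j,k}-f|\le Lr_j^2,\qquad\|\nabla A_{j,k}-\nabla f\|\le Lr_j\qquad\text{on }X_{j,k}.\tag{1}$$
Let $(u_{j,k})_k$ be the cover of radius $10r_j$ of these sets. The approximation of $f$ at scale $j$ is
$$P_j=f+\sum_k(u_{j,k}-u_{j,k-1})(A_{j,k}-f).\tag{2}$$

**Visits.** We are also given a list of pairs $(i_t,Y_t)$, where $i_t\in E$ and $Y_t$ is a nonempty closed convex set. We append a closing visit $(i,\mathbb R^d)$ for every $i\in E$. Each node must have at most $e^p$ visits, including the closing one.

Let $v_{i,j,t}$ be the last function in the cover of radius $r_j$ of the sets visited by node $i$ among the first $t$ visits. Set $\bar v_{j,t}=\frac1{2m}\sum_{i\in E}v_{i,j,t}$ and $\Phi(x)=(4x-3)_+^4$. The *share* of node $i$ at scale $j$ is
$$\alpha_{i,j}=n\sum_{t:\,i_t=i}\big(\Phi(\bar v_{j,t})-\Phi(\bar v_{j,t-1})\big).\tag{3}$$
It is zero for $i\notin E$. Finally, define
$$g_i=P_0+\sum_{j=1}^J\alpha_{i,j}(P_j-P_{j-1}),\qquad f_i=g_i+f-P_J.\tag{4}$$
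Node $i$ will own the loss $f_i$, and its oracle will report $g_i$.

**Theorem 1 (Splitting).** *The functions in (4) have the following properties.*

*(a) $\frac1n\sum_if_i=f$.*

*(b) Each $f_i$ is $C\frac nmp^2JL$-smooth, and $\|\nabla f_i-\nabla f\|\le C\frac nmpLr_0$.*

*(c) $|f_i-g_i|\le CLr_J^2$ and $\|\nabla f_i-\nabla g_i\|\le CpLr_J$.*

*(d) If $\operatorname{dist}(z,X_{j,k})<10r_j$, then $P_j=\sum_{l\le k}(u_{j,l}-u_{j,l-1})A_{j,l}$ near $z$.*

*(e) Let $i=i_t$ and $z\in Y_t$. Near $z$, visits after the $t$-th contribute nothing to $\alpha_{i,j}$. Moreover, $\alpha_{i,j}$ vanishes near $z$ unless at least $m/2$ of the first $t$ visits are made by the other group, to sets at distance less than $2r_j$ from $z$.*

Parts (d) and (e) allow us to evaluate $g_i$ at a visited point before the lists are complete.

## 4 Lower bounds with general function classes

The proofs for this section are in Appendix C. Let $C_0$ be a sufficiently large absolute constant. Given an integer $p\ge3$ and $\gamma\ge\delta>0$, put
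$$J=\Big\lceil\log_2\frac{C_0p\gamma}{\delta}\Big\rceil,\qquad\delta'=\frac{\delta}{2C_0p},\qquad\Lambda_0=C_0\frac nmp^2J.\tag{5}$$

**Theorem 2.** *Consider any problem and any $(m,s)$-separated $W$. Let $\gamma=LR\ge\delta$ and $p\ge\ln(N+1)$. Suppose a deterministic decentralized algorithm with $T$ rounds and $N$ queries solves all $\Lambda_0$-instances under $\delta$-oracles. Then a deterministic centralized algorithm solves the problem under $\delta'$-oracles with*
$$K\le2\Big\lceil\frac Ts\Big\rceil,\qquad Q\le1+\frac{2JN}{m}.$$

**Remark 1 (Local computation).** The number of local queries enters the bound on $K$ only through the logarithms in (5). In this sense, adaptive local steps cannot replace communication for any smooth class.

**Remark 2 (Finite sums).** A sequential finite-sum method is a decentralized algorithm on the complete graph. Taking $m=\lfloor n/2\rfloor$ gives a direct-sum theorem: $N$ deterministic component queries can be replaced by $1+O(JN/n)$ queries to $f$, for every class and in every dimension.

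We next allow randomization. A problem defined in all dimensions, with common $L$ and $R$, is *dimension-free* if its solution sets are closed and
$$f\circ U^T\in\mathcal F,\qquad U^TS(f\circ U^T)\subseteq S(f)$$
for every $f\in\mathcal F$ and every matrix $U$ with orthonormal columns. Examples include finding stationary points and minimizing PL or convex functions.

**Definition 2 (Chain).** Subspaces $V_0\subseteq\dots\subseteq V_K$ form a *$(\gamma,\eta)$-chain* for $f$ if every $x\in V_k\cap\mathcal B$ satisfies
$$\operatorname{dist}(\nabla f(x),V_k)\le\gamma\quad(k\le K),\qquad\operatorname{dist}(\nabla f(x),V_{k+1})\le\eta\quad(k<K).$$

A zero-chain in the usual sense has $\eta=0$. The definition does not require $f$ to be a sum of links.

**Theorem 3.** *Consider a dimension-free problem and an $(m,s)$-separated $W$. Let $K\ge T/s$ be an integer, $\gamma\ge\delta$ and $p\ge\ln(K+2)$. Suppose that in every dimension some randomized algorithm with $T$ rounds and $N$ queries succeeds with probability at least $1/3$, under $\delta$-oracles, on all $\Lambda_0$-instances of dissimilarity at most $C_0\frac nmp\gamma$. Then $V_K\cap S(f)\neq\emptyset$ for every $f\in\mathcal F$ and every $(\gamma,\delta')$-chain for $f$.*

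**Remark 3 (Every function has a chain).** For $\delta\le LR$, a centralized algorithm of depth $K+1$ with a $\delta'/2$-oracle builds a $(2LR,\delta')$-chain for any $f$. It lets $V_0$ be the span of the gradient returned at $0$. It obtains $V_{k+1}$ by adjoining the gradients returned on a $\delta'/(2L)$-net of $V_k\cap\mathcal B$. The work is very large but does not depend on $d$. By Theorem 3, $T$ randomized decentralized rounds therefore yield a centralized algorithm of depth $\lceil T/s\rceil+1$ that finds a subspace of bounded dimension containing a solution.

One cannot have both randomization and the work bound of Theorem 2, even with a polynomial loss.

**Proposition 1.** *For every fixed $K$ there are problems with $d\to\infty$, $L=32$ and $R=\sqrt d+1$ such that:*

*(a) For all $n$, $W$ and $\Lambda\ge1$, a randomized decentralized algorithm solves every $\Lambda$-instance under $1$-oracles with probability at least $2/3$. It uses $2D+1$ rounds and $\mathrm{poly}(n,\Lambda,K,\ln d)$ queries.*

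*(b) Every randomized centralized algorithm of depth $K$ with success probability $2/3$ has work $\Omega_K(d/\ln d)$, even with an exact oracle.*

## 5 Pipelined partial averaging

The converse is elementary. Aggregation toward a root is familiar [3, 18], and we implement it using only multiplication by $W$. The proofs are in Appendix D.

Let node 1 be the root, and let *layer $\ell$* be the set of nodes at distance $\ell$ from it. For a node $j$ in layer $\ell\ge1$, put $c_j=\sum_{i\in\text{layer }\ell-1}w_{ij}>0$.

**Algorithm 1.** A *cycle* has three downward rounds and three upward rounds. In each triple, the layers transmit in turn according to $\ell\bmod3$, and all other nodes input zero. The root runs the centralized algorithm and issues at most one point per cycle. A point $x$ issued in cycle $\tau$ is handled as follows.

1. Layer $\ell$ inputs $(x,1)$ downward in cycle $\tau+\ell$. A receiver $j$ in the next layer divides by $c_j$. The last coordinate distinguishes a point from an idle cycle.
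2. Every node queries its oracle at $x$ in cycle $\tau+D$.
3. A node $j$ in layer $\ell\ge1$ adds its answer to what it received from layer $\ell+1$ for this point. It inputs the sum, divided by $c_j$, upward in cycle $\tau+2D+1-\ell$.
4. The root adds its own answer and divides by $n$.

**Theorem 4.** *For every $W\in\mathcal W_{n,\beta}$, Algorithm 1 is standard. It executes any centralized algorithm of depth $K$ and work $Q$ in at most $6(Q+2DK)$ rounds, answering each query with the exact average of the local answers.*

Let $\mathsf C(\delta)$ be the minimum of $Q+\chi K$ over deterministic centralized algorithms that solve the problem under $\delta$-oracles, with $Q,K\ge1$. Let $\mathsf T(\Lambda,\delta)$ be the least $T$ such that, for every $W\in\mathcal W_{n,\beta}$, some deterministic standard algorithm solves all $\Lambda$-instances under $\delta$-oracles in $T$ rounds.

**Theorem 5 (Optimal round complexity).** *Consider any problem, $n\ge2$, $\beta\in[0,1)$ and $\delta\le LR$ with $\mathsf C(\delta)<\infty$. In (5), take $\gamma=LR$, $m=\lceil n/4\rceil$ and $p=\lceil C\ln(2n\,\mathsf C(\delta))\rceil$. Then for every $\Lambda\ge\Lambda_0=O(p^2J)$,*
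$$\frac cJ\,\mathsf C(\delta')\ \le\ \mathsf T(\Lambda,\delta)+\chi\ \le\ C\ln(2n)\,\mathsf C(\delta).$$

**Remark 4 (Fixed topologies).** A grid or torus of fixed dimension is $(\Omega(n),\Omega(D))$-separated by two slabs. Every graph is $(\lfloor n/2\rfloor,1)$-separated, which is enough when $D$ is polylogarithmic. Hence Theorems 2 and 4 match up to logarithms on each grid, torus, hypercube and expander, with $D$ in place of $\chi$.

**Remark 5 (The noise term).** Under stochastic oracles, Lemma 1 supplies the network lower bound. Taking identical losses shows in addition that $nT$ is at least the single-machine sample complexity of the problem, for any standard algorithm. Conversely, issuing a point $M$ times in Algorithm 1 gives a gradient with variance at most $\sigma^2/(nM)$. These bounds match whenever one centralized minibatch method is optimal in both depth and samples. We do not characterize the joint trade-off for other classes.

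## 6 Application to bounded gradient dissimilarity

The analysis of MG-DSGD in [1] assumes that the gradient dissimilarity is bounded by some $b$. The lower bounds there are not proved for a prescribed $b$. The non-convex instance has dissimilarity of order $\sqrt{L\Delta}$, and the PL instance has unbounded dissimilarity. With a server, the non-convex bound of [19] is of order $\min\{b^2,L\Delta\}/\epsilon$, which is weak when $b$ is small.

Let the local losses be $\bar L$-smooth with dissimilarity at most $b$, and let $f(0)-\inf f\le\Delta$. We consider two tasks.

- **Non-convex.** Find $x$ with $\|\nabla f(x)\|^2\le\epsilon$. Put $H=\bar L\Delta/\epsilon$ and $\gamma=3\sqrt\epsilon$.
- **PL.** Assume $2\mu(f-\inf f)\le\|\nabla f\|^2$ and $\Delta\ge9\epsilon$. Find $x$ with $f(x)-\inf f\le\epsilon$. Put $H=\bar L/\mu$ and $\gamma=9\sqrt{\mu\epsilon}$.

**Corollary 1.** *For all $n\ge2$ and $\beta\in[0,1)$ there is $W\in\mathcal W_{n,\beta}$ with the following property. Let $\sigma>0$. Suppose a randomized algorithm solves one of these tasks under stochastic oracles with probability at least $2/3$, with $T$, $N$ and $R$ independent of the dimension. Put $\lambda=\ln(3+H+\gamma\sqrt N/\sigma)$. If $b\ge C\lambda\gamma$ and $H\ge C\lambda^3$, then*
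$$T\ge c\,\chi H/\lambda^3.$$

The proof is in Appendix E. For $\beta\le\cos(\pi/n)$, this matches the network terms of MG-DSGD up to logarithms.

**Remark 6 (The threshold is sharp up to $\lambda$).** A gradient step of size $1/\bar L$ with error $e$ decreases $f$ by at least $(\|\nabla f\|^2-\|e\|^2)/(2\bar L)$. If $b\le c\gamma$, one node can therefore solve either task by minibatch SGD on its own loss, without communication.

## 7 Conclusion

For every smooth class, the deterministic round complexity of decentralized optimization is, up to logarithms, the least value of centralized work plus network delay times centralized depth. Three questions remain. We do not know whether the polylogarithmic increase in local smoothness is necessary. Our construction does not keep the local losses convex. The joint trade-off between depth and stochastic samples is also open for general classes.

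## Appendix A: Preliminary

**Calculus rules.** The quantity $[h]_\rho$ is nondecreasing in $\rho$ and subadditive in $h$. The product and chain rules give
$$[h_1h_2]_\rho\le[h_1]_\rho[h_2]_\rho,\qquad[\varphi\circ h]_\rho\le M_\varphi(1+[h]_\rho)^2,\tag{6}$$
where $\varphi$ is $C^2$ and $M_\varphi$ bounds $|\varphi|,|\varphi'|,|\varphi''|$ on the range of $h$.

For a nonempty closed convex set $X$, the function $\operatorname{dist}(\cdot,X)^2$ has gradient $2(z-\operatorname{proj}_Xz)$, which is $2$-Lipschitz. A locally Lipschitz gradient whose derivative has norm at most $M$ almost everywhere is $M$-Lipschitz.

**Proof of Lemma 1.** We use a Bernoulli oracle, as in [20]. Let $G_i$ be the gradient reported by a $\delta$-oracle for $f_i$, and let $\theta=1/(3N)$. At each query, draw an independent $Z\sim\mathrm{Bernoulli}(\theta)$ and return
$$G_i(x)+\frac Z\theta\big(\nabla f_i(x)-G_i(x)\big).$$
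This oracle is unbiased, with variance at most $\delta^2/\theta\le\sigma^2$. With probability at least $2/3$, all $N$ draws are zero, and the run equals the run under the $G_i$. The latter therefore succeeds with probability at least $1/3$. For a deterministic algorithm this probability is $0$ or $1$. ∎

**Proof of Lemma 2.** The first claim is the argument of [21]. It is trivial for $\beta=0$. Otherwise let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Then
$$\Big\|\frac{\mathcal T_k(W/\beta)}{\mathcal T_k(1/\beta)}-\frac1n\mathbf 1\mathbf 1^T\Big\|\le2\big(1+\sqrt{1-\beta}\big)^{-k}.$$
Once the right side is below $1/n$, this polynomial in $W$ has no zero entry, so $D\le k$. Also $D<n$.

For the second claim, we use Theorem 1 of [1] and the matrices constructed in its proof. For $\beta\le\beta_0:=\cos(\pi/n)$, they give a positive semidefinite $W\in\mathcal W_{n,\beta}$ supported on a ring-lattice (possibly complete) of degree $k$, with $n/k=\Theta((1-\beta)^{-1/2})$.

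Take $E_0=\{1,\dots,\lceil n/4\rceil\}$ and $E_1=E_0+\lfloor n/2\rfloor$. Their cyclic gap is at least $(n-1)/4$, so their graph distance is $\Omega(n/k)$. For $\beta>\beta_0$, start from the matrix $W_0$ for $\beta_0$ and use
$$W=I-\frac{1-\beta}{1-\beta_0}(I-W_0).$$
It belongs to $\mathcal W_{n,\beta}$, and the distance between the groups is $\Omega(n)$. ∎

## Appendix B: Online splitting

**Proof of Lemma 3.** Write $[\cdot]=[\cdot]_{r/p}$ and $a_k=(b_k)_+^p$. Where $b_k>0$, we have
$$b_k\le\frac43,\qquad\|\nabla b_k\|\le\frac4{3r},\qquad\|\nabla^2b_k\|\le\frac2{3r^2}.$$
Differentiating twice gives $[a_k]\le C(b_k)_+^{p-2}=Ca_k^{1-2/p}$.

Fix $z$ and put $s_k=a_1+\dots+a_k$. Let $k^*\ge0$ be the largest index with $s_{k^*}(z)\le1$. By Hölder's inequality, at $z$,
$$\sum_{k\le k^*}[a_k]\le CM^{2/p}s_{k^*}^{1-2/p}\le Ce^2.\tag{7}$$
Let $\Theta(x)=1-(1-x)_+^4$. Its first three derivatives are continuous and bounded on $[0,\infty)$. We have
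$$v_k-v_{k-1}=a_k\int_0^1\Theta'(s_{k-1}+\tau a_k)\,d\tau.$$
By (6) and (7), $[v_k-v_{k-1}]\le C[a_k]$ for $k\le k^*$. These terms therefore sum to at most $C$.

For $k>k^*$, $v_k$ is identically $1$ near $z$. So at most one further term is nonzero, and it satisfies
$$[1-v_{k^*}]\le1+\sum_{k\le k^*}[v_k-v_{k-1}]\le C.\qquad∎$$

**Proof of Theorem 1.** Write $[\cdot]_j=[\cdot]_{r_j/p}$.

(a) The function $\bar v_{j,t}$ starts at $0$ and equals $1$ after the closing visits. Summing (3) over $i$ gives $\sum_i\alpha_{i,j}=n(\Phi(1)-\Phi(0))=n$. Hence $\frac1n\sum_ig_i=P_J$, and (a) follows.

(b), (c) The function $A_{j,k}-f$ is $2L$-smooth. By (1), $[A_{j,k}-f]_j\le CLr_j^2$ within distance $20r_j$ of $X_{j,k}$. Outside that region, $u_{j,k}-u_{j,k-1}$ vanishes. Lemma 3 and (6) now give
$$[P_j-f]_j\le CLr_j^2.\tag{8}$$
Since $f_i-g_i=f-P_J$, this proves (c).

Lemma 3 also gives $[\bar v_{j,t}]_j\le C$ for all $t$. If $i_t=i$, then
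$$\Phi(\bar v_{j,t})-\Phi(\bar v_{j,t-1})=\frac{v_{i,j,t}-v_{i,j,t-1}}{2m}\int_0^1\Phi'\big((1-\tau)\bar v_{j,t-1}+\tau\bar v_{j,t}\big)\,d\tau.$$
The integral has $[\cdot]_j\le C$ by (6). Summing over the visits of node $i$ and applying Lemma 3 yields $[\alpha_{i,j}]_j\le Cn/m$.

Finally,
$$f_i-f=\sum_{j=1}^J(\alpha_{i,j}-1)(P_j-P_{j-1}).$$
By (8), the $j$-th term has $[\cdot]_j\le C\frac nmLr_j^2$. Its gradient is thus at most $C\frac nmpLr_j$, and its Hessian is at most $C\frac nmp^2L$. Summing over $j$ proves (b).

(d) Near $z$ we have $u_{j,l}=1$ for all $l\ge k$. Terms with $l>k$ vanish from (2), and the coefficient of $f$ is $1-u_{j,k}=0$.

(e) Near $z$ we have $v_{i,j,t'}=1$ for all $t'\ge t$. Later visits by $i$ therefore leave $\bar v_{j,\cdot}$ unchanged there and contribute zero to (3).

Suppose that fewer than $m/2$ visits of the stated kind exist. Then fewer than $m/2$ nodes $i'$ of the other group have $v_{i',j,t}(z)>0$. Hence
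$$\bar v_{j,t}(z)<\frac{m+m/2}{2m}=\frac34.$$
By continuity in $z$ and monotonicity in $t$, we have $\Phi(\bar v_{j,t'})=0$ near $z$ for all $t'\le t$. Thus $\alpha_{i,j}=0$ near $z$. ∎

## Appendix C: Lower bounds

In the first two proofs we use $r_0=\gamma/L$ and the parameters (5). Then $\delta'\le Lr_J\le2\delta'$. For large $C_0$, Theorem 1 produces a $\Lambda_0$-instance with dissimilarity at most $C_0\frac nmp\gamma$, and
$$|f_i-g_i|\le\frac{\delta^2}{2L},\qquad\|\nabla f_i-\nabla g_i\|\le\frac\delta2.\tag{9}$$

### C.1 Deterministic algorithms: proof of Theorem 2

The centralized algorithm simulates the decentralized one while building the lists of Section 3. When it queries $f$ at $x$, it forms the affine function $A_x$ with the reported value and gradient at $x$. Since $\delta'\le Lr_J$, the pair $(\{x\},A_x)$ satisfies (1) at every scale.

The first batch is the single point $0$, and $(\{0\},A_0)$ is the only anchor of scale $0$. As $r_0=R$, Theorem 1(d) gives $P_0=A_0$ near $\mathcal B$. Hence $g_i=A_0$ near $\mathcal B$ for all $i\notin E$, and the oracles of those nodes are known.

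**(Step 1.) Order of simulation.** Divide the rounds into $\lceil T/s\rceil$ phases of at most $s$ rounds. An answer received by node $i$ in round $\tau$ can affect a query of node $i'$ only from round $\tau+\operatorname{dist}(i,i')$ onward. Within one phase, therefore, neither group's queries depend on the other group's answers in that phase.

We simulate each phase in two *blocks*. The first contains all queries of $E_0$ in that phase, in chronological order. The second contains those of $E_1$. Nodes outside $E$ are simulated whenever their messages are needed. In this order, every query is determined by answers already produced.

**(Step 2.) Centralized queries.** At the end of a block, consider the queries made so far by $E$. Call such a query point $q$ *$j$-crowded* if $B(q,4r_j)$ contains at least $m/2$ of these queries, counted with multiplicity.

For each $1\le j\le J$, repeatedly append to the anchor list of scale $j$ a $j$-crowded point at distance at least $8r_j$ from all points already in that list. Stop when no such point remains. This selection needs no new oracle answers. Then query $f$ at all selected points in one batch. We omit this step after the last block.

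After this step, every $j$-crowded point is at distance less than $8r_j$ from an anchor of scale $j$.

**(Step 3.) Answering a local query.** When $i\in E$ queries $z$, append the visit $(i,\{z\})$. We claim that $g_i$ near $z$ is already computable and will not change as the lists are extended. The term $P_0$ is known. Consider the $j$-th term of (4).

If fewer than $m/2$ previously simulated queries of the other group lie in $B(z,2r_j)$, that term vanishes near $z$ by Theorem 1(e).

Otherwise let $q$ be one of those queries. All of them belong to completed blocks and lie in $B(q,4r_j)$. So $q$ was $j$-crowded at the end of the previous block, and also $(j-1)$-crowded if $j\ge2$. By Step 2, there is an anchor of scale $j$ at distance less than $10r_j$ from $z$. Likewise, there is an anchor of scale $j-1$ at distance less than $10r_{j-1}$ from $z$; for $j=1$ this is the origin.

By Theorem 1(d), $P_j$ and $P_{j-1}$ near $z$ depend only on anchors already queried. By Theorem 1(e), $\alpha_{i,j}$ near $z$ depends only on visits already listed. This proves the claim. The simulator returns $(g_i(z),\nabla g_i(z))$.

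**(Step 4.) Correctness and cost.** At the end, each anchor list has at most $N+1\le e^p$ entries, and each node has at most $N+1$ visits. Theorem 1 gives a $\Lambda_0$-instance with average exactly $f$. By (9), the maps $(g_i,\nabla g_i)$ are $\delta$-oracles for it.

By Step 3, the simulated history is the actual run of the deterministic algorithm on these fixed oracles. Its output lies in $S(f)$, and the simulator returns that output.

There are at most $2\lceil T/s\rceil$ batches. For each $j\ge1$, the balls of radius $4r_j$ around the anchors are disjoint, and each contains at least $m/2$ local queries. There are thus at most $2N/m$ anchors per scale, which gives $Q\le1+2JN/m$. ∎

### C.2 Randomized algorithms: proof of Theorem 3

Fix $f$ on $\mathbb R^d$ and a $(\gamma,\delta')$-chain for it. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $Z_k=V_k\cap\mathcal B$.

**(Step 1.) A splitting that does not depend on the algorithm.** Apply Theorem 1 with the following lists:

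- The anchors of scale $0$ are $(Z_k,f\circ\Pi_k)$ for $k=0,\dots,K$.
- The anchors of each scale $j\ge1$ are $(Z_k,f\circ\Pi_{k+1})$ for $k=0,\dots,K-1$.
- For $k=0,\dots,K$ in turn, every node of $E_{k\bmod2}$ visits $Z_k$.

Condition (1) follows from Definition 2, since $Lr_0=\gamma$ and $Lr_j\ge\delta'$. We claim that
$$\nabla g_i(z)\in V_k\qquad\text{if }z\in Z_k\text{ and }i\notin E_{(k+1)\bmod2}.\tag{10}$$
For $l\le k$, the functions $\operatorname{dist}(\cdot,Z_l)^2$ and $f\circ\Pi_l$ have gradients in $V_k$ at $z$. It is enough to express $g_i$ near $z$ as a differentiable function of these.

Theorem 1(d) does so for $P_0$, which settles the case $i\notin E$. For $i\in E_{k\bmod2}$, Theorem 1(e) does so for $\alpha_{i,j}$. It also shows that $\alpha_{i,j}$ vanishes near $z$ unless $\operatorname{dist}(z,Z_l)<2r_j$ for some $l\le k-1$. In that case, by (d), $P_j$ and $P_{j-1}$ involve only anchors up to $Z_{k-1}$. Their functions are among $f\circ\Pi_0,\dots,f\circ\Pi_k$. This proves (10).

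**(Step 2.) Random rotation.** Choose orthonormal coordinates in which $V_k$ is spanned by the first $d_k$ basis vectors. Let $U\in\mathbb R^{d'\times d}$ have uniformly random orthonormal columns. Give node $i$ the loss $f_i\circ U^T$.

Let $\vartheta$ be the map that sets coordinates of absolute value at most $\xi$ to zero. At a point $x$, the oracle of node $i$ returns
$$\big(g_i(y),\,U\nabla g_i(y)\big),\qquad y=\vartheta(U^Tx).$$
By (9) and uniform continuity on $\mathcal B$, this is a $\delta$-oracle for all sufficiently small $\xi>0$, independently of $d'$.

**(Step 3.) Progress.** Pad the run to $K$ phases of $s$ rounds. In round $\tau\in\{1,\dots,s\}$ of phase $k\in\{1,\dots,K\}$, give node $i$ *level* $k$ if $\operatorname{dist}(i,E_{k\bmod2})<\tau$, and level $k-1$ otherwise.

Levels never decrease along a path of information. During phase $k$, the group $E_{k\bmod2}$ has level $k$ and the other group has level $k-1$. So (10) applies to every node at its current level.

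Define an *ideal run* in which a query $x$ of level $\ell$ is answered using $y=\vartheta(\Pi_\ell U^Tx)\in Z_\ell$. By (10), this answer depends on $U$ only through its first $d_\ell$ columns. By induction, each query of level $\ell$ is a function of those columns and the algorithm's coins. The same holds for the output $\hat x$, to which we assign level $K$.

Given the coins and those columns, any later column $u$ is uniform on a sphere in a space of dimension at least $d'-d$. Markov's inequality gives
$$\mathbb P\big(|\langle u,x\rangle|>\xi\big)\le\frac{R^2}{\xi^2(d'-d)}.$$
Take a union bound over the at most $nTN$ possible query positions, the output, and the $d$ columns. For large $d'$, with probability greater than $2/3$ none of these inner products exceeds $\xi$ in absolute value. On this event, the real and ideal runs coincide, and $\operatorname{dist}(U^T\hat x,V_K)\le\xi\sqrt d$.

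The real run succeeds with probability at least $1/3$, and then $U^T\hat x\in S(f)$. The two events intersect, so $\operatorname{dist}(S(f),V_K)\le\xi\sqrt d$. Letting $\xi\to0$ and using compactness of $S(f)$ completes the proof. ∎

### C.3 The counterexample: proof of Proposition 1

Let $M=2^\ell$, $d=2M\ell$ and $k=2K+2$. A string $\pi\in\{0,1\}^d$ encodes two maps from $\{0,1\}^\ell$ to itself. Starting from $0$, apply the two maps alternately, $k$ times in all. The solution is the last pointer, padded with zeros. The objective is
$$f_\pi(z)=\sum_{a\in\{0,1\}^d}(-1)^{\langle\pi,a\rangle}\big(1-4\|z-a\|^2\big)_+^2.$$
The bumps have disjoint interiors and are $32$-smooth, so $f_\pi$ is $32$-smooth.

(b) Give one map to each of two players. An exact oracle answer is determined by one parity of $\pi$, which they can compute by exchanging two bits. An algorithm of depth $K$ and work $Q$ thus gives a protocol with $2K$ messages and $2Q$ bits. For fixed $k$, any public-coin protocol with fewer than $k$ messages that finds the $k$-th pointer with probability $2/3$ sends $\Omega_k(M)$ bits [23]. This proves (b).

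(a) We use Goldreich-Levin decoding [22], in the pairwise-independent form due to Rackoff. With three queries, node $i$ computes
$$h_i(a)=f_i(a)-\tfrac12f_i(a+e_1/2)-\tfrac12f_i(a-e_1/2)$$
to within $1/16$. Smoothness gives $|h_i|\le4\Lambda$. Also $\frac1n\sum_ih_i(a)=(-1)^{\langle\pi,a\rangle}$. Hence some node $i$ has
$$\theta:=\mathbb E_a\big[h_i(a)(-1)^{\langle\pi,a\rangle}\big]\ge1.$$

Let $q$ be the least integer with $2^q>200\Lambda^2k\ell$. Each node draws independent uniform $a_1,\dots,a_q\in\{0,1\}^d$. For nonempty $I\subseteq\{1,\dots,q\}$, put $a_I=\bigoplus_{l\in I}a_l$. For the node $i$ above and a fixed position $t$, the variables
$$h_i(a_I\oplus e_t)(-1)^{\langle\pi,a_I\rangle}$$
are pairwise independent with mean $(-1)^{\pi_t}\theta$. By Chebyshev's inequality, their average deviates from this mean by more than $1/2$ with probability at most $64\Lambda^2/(2^q-1)$. So with probability at least $2/3$, the signs of the computed averages give all of the at most $k\ell$ bits on the true pointer path.

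The parities $\langle\pi,a_I\rangle$ are determined by $q$ unknown bits. In the first round, each node tries all $2^q$ values of these bits and follows the pointers under each guess. It then floods the list of positions it has read. Every node evaluates its own $h_i(e_t)$ at all listed positions $t$ and floods the results. Their averages reveal the true bits at those positions. With probability at least $2/3$, the positions include the whole true path. The algorithm uses at most $2D+1$ rounds and $O(n^24^qk\ell)$ queries. ∎

## Appendix D: Upper bound and optimality

**Proof of Theorem 4.** A node's neighbors lie in its own layer or in an adjacent one. In any round, at most one of these three layers transmits.

In a downward round, all nodes of a layer input the same vector. A node $j$ in the next layer receives $c_j$ times that vector and recovers it.

In an upward round, let $s_j$ be the partial sum held by node $j$ in layer $\ell$. The total received by layer $\ell-1$ is
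$$\sum_{i\in\text{layer }\ell-1}\ \sum_{j\in\text{layer }\ell}w_{ij}\frac{s_j}{c_j}=\sum_{j\in\text{layer }\ell}s_j.$$
The root therefore has the exact average by the end of cycle $\tau+2D$. Points issued in different cycles use different transmission and query slots. A batch of $Q'$ points takes $Q'+2D$ cycles, and summing over batches gives the bound. ∎

**Proof of Theorem 5.** An average of $\delta$-oracles for the $f_i$ is a $\delta$-oracle for $f$. Theorem 4 and Lemma 2 give the upper bound for every $\Lambda$. That bound also shows that $p\ge\ln(n\mathsf T+1)$.

For the lower bound, take the separated matrix of Lemma 2 and apply Theorem 2 with $N=n\mathsf T$. The resulting centralized algorithm has $Q\le1+8J\mathsf T$ and $\chi K\le C(\mathsf T+\chi)$. Hence $\mathsf C(\delta')\le CJ(\mathsf T+\chi)$. ∎

## Appendix E: Proof of Corollary 1

**(Step 1.) A centralized chain.** We use a variant of the function in [17]. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1/2,\infty)$. Let $\phi(t)=\int_{-\infty}^t(1-|u|)_+\,du$ and $t_-=\max\{-t,0\}$. With $y_0=1$, define
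$$F(y)=\sum_{k=1}^{2K}\Big(1-\psi(y_{k-1})\phi(y_k)+\tfrac12(y_k)_-^2\Big).$$
The Hessian is tridiagonal with bounded entries, so $F$ is $L_1$-smooth for an absolute constant $L_1\ge1$. Also $\inf F=F(\mathbf 1)=0$ and $F(0)\le2K$.

Let $V_k=\operatorname{span}(e_1,\dots,e_k)$. On $V_k$ we have $|\partial_{k+1}F|\le1$, and $\partial_lF=0$ for $l>k+1$. Hence $V_0,\dots,V_K$ is a $(1,0)$-chain.

At every point,
$$-\partial_kF\ge\psi(y_{k-1})\phi'(y_k)+(y_k)_-.$$
Let $j$ be the first index with $y_j<1/2$, or $j=2K+1$ if there is none. For $k<j$, the $k$-th summand equals $\frac12\phi'(y_k)^2\le\frac12(\partial_kF)^2$. If $j\le2K$, then $|\partial_jF|\ge1/2$. In that case each summand with $k\ge j$ is at most $4\|\nabla F\|^2+\frac12(\partial_kF)^2$. On $V_K$, we have $j\le K+1$, and each of the last $K$ summands is at least $1/2$. Therefore
$$F\le9K\|\nabla F\|^2\ \text{ everywhere},\qquad\|\nabla F\|\ge\tfrac12\ \text{ and }\ F\ge\tfrac K2\ \text{ on }V_K.\tag{11}$$

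**(Step 2.) Scaling.** Take the separated matrix of Lemma 2. Put $\delta=\min\{\gamma,\sigma/\sqrt{3N}\}$ and $p=\lceil\lambda\rceil+2$. Then $J\le C\lambda$ and $\Lambda_0\le C\lambda^3$. Set
$$L=\frac{\bar L}{\Lambda_0},\qquad K=\Big\lfloor\frac{H}{18L_1\Lambda_0}\Big\rfloor\ge1,\qquad f(x)=\frac{L_1\gamma^2}{L}F\Big(\frac{Lx}{L_1\gamma}\Big).$$
The function $f$ is $L$-smooth, $(V_k)$ is a $(\gamma,0)$-chain for it, and $p\ge\ln(K+2)$.

In the non-convex case, $f(0)\le18KL_1\epsilon/L\le\Delta$. By (11), $\|\nabla f\|^2\ge9\epsilon/4$ on $V_K$.

In the PL case, $L/(36L_1\mu)\le K\le L/(18L_1\mu)$. By (11), $f$ satisfies the PL condition with constant $\mu$. Moreover, $f(0)\le9\epsilon\le\Delta$, and $f\ge\gamma^2/(72\mu)>\epsilon$ on $V_K$.

In both cases $V_K$ contains no solution.

**(Step 3.) Transfer.** Restricted to $L$-smooth global objectives, both tasks are dimension-free. The instances in Theorem 3 have $\bar L$-smooth local losses and dissimilarity at most $4C_0p\gamma\le b$. By Lemma 1, the algorithm satisfies the hypothesis of that theorem. If $T\le sK$, then $V_K$ would contain a solution. Hence
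$$T>sK\ge c\,\chi H/\lambda^3.\qquad∎$$
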